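# Distributed Filtering of Generic Unstable Systems with Multiplicative Noise over Corrupted Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a sensor can track, with bounded mean square error, an $n$-dimensional linear system whose coefficients are perturbed at every step by $q\le n-2$ Gaussian noises. The sensors take scalar measurements without fading and exchange one noisy message per step. Suppose the network is $q$-connected and has at least $\min\{n,50q\lceil\log_2n\rceil\}$ nodes. For almost all system matrices and measurement vectors, we prove that a nonlinear filter has uniformly bounded error at every sensor whose neighborhood, itself included, has at least $q+2$ members. No stability is assumed. If, in addition, the system has a positive Lyapunov exponent and satisfies a controllability condition, the threshold is exact: with $q+1$ members every filter diverges, and linear filters need $n$.

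## I. Introduction

For linear systems with additive noise, collective observability and strong connectivity allow every node of a sensor network to track the state, even an unstable one [2]–[4]. Remote measurements arrive late, but the disturbance accumulated meanwhile has bounded variance. Multiplicative noise removes this protection. Each step then injects a disturbance as large as the state itself.

Linear filters for multiplicative noise were studied in [5], [6]. He, Johansson, and Fang [1] designed a distributed one for corrupted channels and asked which system structures and noise statistics permit a bounded mean square error (MSE). Their sufficient conditions keep the covariance of the multiplicative disturbance bounded [1, Lemma III.5]. For a constant nonsingular noise matrix and a constant positive noise variance, this means that the state itself is bounded in mean square. Unstable systems with persistent multiplicative noise are therefore not covered.

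Unknown-input estimators reject arbitrarily large disturbances that enter through a known matrix [8], [9]. Here the direction of the disturbance depends on the unknown state and can range over the whole space. Recent limits on sensing and communication [10], [11] concern known system matrices. Nonlinear strategies are known to improve on linear ones in scalar control with multiplicative observation noise [7].

This paper treats $q$ persistent Gaussian multiplicative noises, $n\ge q+2$ states, and scalar sensors without fading. Its contributions are as follows.

- For almost all systems and sensors, a neighborhood of size $q+2$ suffices for bounded MSE over corrupted channels. The network is assumed to be $q$-connected with at least $\min\{n,50q\lceil\log_2n\rceil\}$ nodes (Theorem III.1).
- For generic systems with a positive Lyapunov exponent, a neighborhood of size $q+1$ defeats every filter for a set of sensors of positive measure. Under a controllability condition, which holds on a nonempty open set of such systems, it does so for almost all sensors (Theorem IV.1 and Proposition V.1).
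- For generic systems, every linear filter with a neighborhood smaller than $n$ has an MSE of at least a constant times the second moment of the state (Theorem IV.2).

These results differ from the existing ones in three respects. First, in contrast to [1], the disturbance variance may grow exponentially. Second, in contrast to [2]–[4], feasibility depends on the degree of each node. For the single multiplicative noise of [1], the critical neighborhood size is three in every dimension $n\ge3$. Third, a network of $O(q\log n)$ sensors can succeed where even a centralized linear filter needs $n$. We know of no earlier threshold of this kind.

Several ingredients are classical. The number $q+2$ is the sample size at which a $q\times q$ inverse Wishart matrix acquires a finite mean [12]. Averaging over measurement maps and covering the competing states are standard in embedding theory [13], [14]. We also use moving-horizon estimation [15], Doeblin splitting [16], and standard estimates for random matrix products [17]. The main new step, Lemma III.4, shows that the sensors gained with each hop offset the noises that enter during that hop.

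Section II formulates the problem. Section III presents the filter and its analysis, and Section IV gives the lower bounds. Examples and conclusions follow in Sections V and VI. Proofs are in the Appendix.

### Notations

The Euclidean norm is $|\cdot|$ and the induced norm is $\|\cdot\|$. The unit sphere of $\mathbb R^n$ is $\mathbb S$, the direction of $x\ne0$ is $[x]=x/|x|$, and $\iota_a$ is a standard basis vector. Singular values are denoted by $\sigma_a(\cdot)$. "Almost all" refers to Lebesgue measure. Positive constants $K,c$ may change from line to line and never depend on the time $k$ or on the large parameter $T$. We write $f\lesssim g$ for $f\le K(\log T)^Kg$.

## II. Problem Formulation

### A. Motivating example

Let $x_k=(A+\epsilon_{k-1}F)x_{k-1}+w_{k-1}$. Suppose a sensor is told $x_{k-1}=x$ and $w_{k-1}$, and that its neighborhood supplies $\bar Cx_k+v_k$. With standard Gaussian $\epsilon_{k-1}$ and $v_k$, its least MSE is
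$$\frac{|Fx|^2}{1+|\bar CFx|^2}.$$
For large $x$, this has an inverse-square singularity along $\ker\bar CF$. Such a singularity is integrable in codimension three and not in codimension two.

A real sensor does not know $x_{k-1}$. Its errors are amplified repeatedly, through the same measurement vectors, and very different trajectories may explain its data. We show that the threshold survives these effects.

### B. Preliminaries

For $e=(e^1,\dots,e^q)\in\mathbb R^q$, put
$$M(e)=A+\sum_{a=1}^qe^aF_a,\qquad H(x)=(F_1x,\dots,F_qx)\in\mathbb R^{n\times q},$$
so that $M(e)x=Ax+H(x)e$. We call $(A,F_1,\dots,F_q)$ the *dynamics*. The system is
$$x_{k+1}=M(\epsilon_k)x_k+w_k,\qquad y_{k,i}=c_i^Tx_k+v_{k,i},\quad i=1,\dots,N,\tag{1}$$
with $x_k\in\mathbb R^n$. Throughout, $q\ge1$ and $n\ge q+2$.

The sensors form a directed graph $\mathcal G$. The neighborhood $\mathcal N_i$ consists of node $i$ and its in-neighbors. The graph is *$q$-connected* if $N>q$ and it remains strongly connected after deletion of fewer than $q$ nodes. This implies $|\mathcal N_i|\ge q+1$. For $q=1$ it is strong connectivity.

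At time $k$, each node measures, sends one message to its out-neighbors, and then forms an estimate. A message may depend on the sender's measurements up to time $k$ and on messages received before time $k$. The channel from $j$ to $i$ adds a noise $\varepsilon_{k,i,j}$. As in [1], transmit power is not constrained.

**Assumption II.1.**

1. The variables $x_0,\epsilon_k,w_k,v_{k,i}$ are independent zero-mean Gaussians with covariances $P_0>0$, $I_q$, $Q>0$, and $R_i>0$, respectively.
2. The channel noise process is independent of these variables, and $\sup_{k,i,j}E\exp(c|\varepsilon_{k,i,j}|^2)<\infty$ for some $c>0$.

Thus the channel noise may be zero, bounded, or Gaussian, and it may be biased or correlated.

For an input sequence $e=(e_0,e_1,\dots)$, let
$$X_t(x,e)=M(e_{t-1})\cdots M(e_0)x.$$
With $\Phi_k=M(\epsilon_{k-1})\cdots M(\epsilon_0)$, the Lyapunov exponent is
$$\lambda=\lim_k k^{-1}E\log\|\Phi_k\|=\inf_k k^{-1}E\log\|\Phi_k\|.$$

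### C. Problem

Under any protocol, the estimate $\hat x_{k,i}$ is a function of the channel noise and of
$$\{y_{s,j}:s<k,\ 1\le j\le N\}\cup\{y_{k,j}:j\in\mathcal N_i\}.\tag{2}$$
A filter is *linear* if this function is affine in (2) for each realization of the channel noise. Both filters of [1] are linear in this sense. A filter has *bounded MSE at node $i$* if $\sup_kE|\hat x_{k,i}-x_k|^2<\infty$. We address three questions.

**(a)** Which neighborhoods allow bounded MSE? (Theorem III.1)

**(b)** Which neighborhoods rule it out? (Theorem IV.1)

**(c)** What is lost by using linear filters? (Theorem IV.2)

## III. Distributed Nonlinear Filter Design

We first describe the messages and the filter, and then prove that the MSE is bounded. Put $\ell=2n-1$ and $\ell_0=\lceil\log_2n\rceil$. Each node uses $m\le N$ sensors, where
$$m=n\ \text{ in Variant A},\qquad m=50q\ell_0\ \text{ in Variant B}.$$

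Let $d(l,i)$ be the directed distance from $l$ to $i$. Node $i$ orders the sensors by this distance, breaks ties by label, and keeps the first $m$ as its *list*. Let $C\in\mathbb R^{m\times n}$ have their measurement vectors as rows, in this order. Define
$$D=\lceil(m-q-2)/q\rceil .$$
For a window of length $L\ge D$ and $0\le t\le L$, let $C_t$ consist of the first $\min\{m,\,q+2+q(L-t)\}$ rows of $C$.

**Lemma III.1.** *Let $\mathcal G$ be $q$-connected. With messages of $m$ scalars, every node with $|\mathcal N_i|\ge q+2$ can hold at time $k\ge L$ the data*
$$z_t=C_tx_{k-L+t}+\tilde v_t,\qquad 0\le t\le L.\tag{3}$$
*Each entry of $\tilde v_t$ is the sum of one measurement noise and fewer than $m$ channel noise entries.*

*Proof.* See Appendix A. ∎

> **Algorithm 1 (relay and nonlinear fusion).**
>
> **Relay.** At time $k$, node $j$ broadcasts its copy of $y_{k-d(l,j),l}$ for each $l$ on its list. Entries with negative time indices are zero.
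>
> **Fusion, Variant A.** For $k<3n$, output zero. Otherwise take $L=D$ and choose $(\xi,e)$ measurably so that
> $$\sum_{t=0}^{D}|z_t-C_t\xi_t|^2+\sum_{t=0}^{D-1}\Big(|\xi_{t+1}-M(e_t)\xi_t|^2+|e_t|^2\Big)\tag{4}$$
> is within one of its infimum. Output $\hat x_{k,i}=\xi_D$.
>
> **Fusion, Variant B.** Output the conditional mean of $x_k$ given all data held by node $i$.

Variant A has a fixed window and uses no noise statistics. Variant B uses the noise laws and needs far fewer sensors when $n$ is large. We make no claim of computational efficiency for either.

**Assumption III.1.** The matrices $A$ and $F_1$ are nonsingular, $H(x)$ has rank $q$ for some $x$, and
$$\operatorname{span}\{A^{\ell-j}F_1A^{j-1}x:1\le j\le\ell\}=\mathbb R^n\quad\text{for all }x\ne0.\tag{5}$$

Let $\Gamma$ and $C'$ consist of the first $q$ and the first $q+2$ rows of $C$, respectively. Put
$$\Delta(x)=\det(\Gamma H(x)),\qquad Y(x,e)=\big(C'X_t(x,e)\big)_{t=0}^{n}.$$

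**Lemma III.2.** *Almost all dynamics satisfy Assumption III.1, have $\lambda\neq0$, and have the following properties for almost all $C$.*

1. *For every $x\ne0$, the polynomial $\Delta(X_{\ell_0}(x,\cdot))$ is nonzero.*
2. *There are a homogeneous polynomial $U$ and a polynomial map $V$ such that $U\circ Y\not\equiv0$ and $U(Y(x,e))\,x=V(Y(x,e))$ identically.*

*Proof.* See Appendix B. ∎

The next lemma describes the direction and size of the state. Let $\mathsf P$ be the Markov kernel of $\theta\mapsto[M(\epsilon_0)\theta]$ on $\mathbb S$.

**Lemma III.3.** *Under Assumptions II.1 and III.1, the following hold.*

1. *Let $p(x,e)$ be a polynomial of degree at most $d\ge1$, homogeneous in $x$. Let $h\ge1$ be such that $p(X_h(x,\cdot),\cdot)\not\equiv0$ for every $x\ne0$. Then, for $0<\tau<1/d$,*
$$E\big\{|p([x_{k+h}],\epsilon_{k+h},\epsilon_{k+h+1},\dots)|^{-\tau}\mid x_k\big\}\le K.$$
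*One may take $h=\ell$ whenever $p\not\equiv0$.*
2. *There are $\alpha\in(0,1)$ and $r_0>0$ such that $\mathsf P^\ell(\theta,\cdot)\ge\alpha\mathsf U(\theta,\cdot)$, where $\mathsf U(\theta,\cdot)$ is the uniform law on the cap of radius $r_0$ about $[A^\ell\theta]$. Moreover, some finite measure $\bar\nu$ satisfies*
$$\mathsf P^{\ell J}(\theta,\mathcal E)\le\bar\nu(\mathcal E)+(1-\alpha)^J\tag{6}$$
*for all $\theta$, all $J\ge1$, and all Borel sets $\mathcal E$.*
3. *If $\lambda>0$, then $P\{|x_k|\le e^{ck}\}\le Ke^{-ck}$. If $\lambda<0$, the state equation has a causal stationary solution $\bar x_k$ with $P\{|x_k-\bar x_k|>1\}\le Ke^{-ck}$.*

*Proof.* See Appendix C. ∎

We now describe the sensor matrices that confuse two trajectories. Let
$$\varrho=\log T,\qquad R=T^{5qL},\qquad \kappa(x)=\prod_{a=1}^q\frac{1+|x|}{1+\sigma_a(\Gamma H(x))}.$$
Given $x$ and input sequences $\epsilon,e$, put $\delta_t=X_t(x,e)-X_t(x,\epsilon)$. Let $\mathcal B_T^L(x,\epsilon)$ be the set of $C$ with $\|C\|\le\varrho$ for which some $e$ satisfies, throughout the window,
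$$|\epsilon_t|,|e_t|\le2\varrho,\qquad|\delta_t|\le2R,\qquad|C_t\delta_t|\le2,\qquad|\delta_L|\ge T,\tag{7}$$
$$\prod_{0\le t<L-D}\kappa(X_t(x,e))\le T^{3q\ell_0+1}.\tag{8}$$
This defines a semialgebraic, hence measurable, set of triples $(x,\epsilon,C)$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{m\times n}$.

**Lemma III.4.** *Let $L=D$ in Variant A, or $L\ge D$ in Variant B. For any dynamics and all large $T$,*
$$\sup_{x,\epsilon}\gamma\big(\mathcal B_T^L(x,\epsilon)\big)\le KT^{-2.02}.$$

*Proof.* See Appendix D. ∎

The exponent exceeds two, as a finite second moment requires. Lemma III.3 converts this average over $C$ into a bound for a fixed $C$ at all times.

**Theorem III.1.** *Suppose Assumption II.1 holds, $\mathcal G$ is $q$-connected, and $N\ge m$. For almost all dynamics and almost all $(c_1,\dots,c_N)$, Algorithm 1 satisfies*
$$\sup_kE|\hat x_{k,i}-x_k|^2<\infty\quad\text{at every node with }|\mathcal N_i|\ge q+2.$$
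*For Variant A, the dynamics need only satisfy Assumption III.1 and $\lambda\ne0$.*

*Proof.* See Appendix E. ∎

The sensors in Theorem III.1 are deterministic and time invariant. The expectation is over the initial state and the noises only.

## IV. Limits on Distributed Filtering

The results of this section hold even with noiseless channels and messages of unlimited size.

**Definition IV.1.** The dynamics are *steerable* if, for all nonzero $x$ and $z$, some finite product of nonsingular matrices $M(e)$ maps $x$ to a multiple of $z$.

**Theorem IV.1.** *Suppose Assumptions II.1 and III.1 hold, $\lambda>0$, and $|\mathcal N_i|=q+1$. For a set of $(c_1,\dots,c_N)$ of positive measure, no filter has bounded MSE at node $i$. If the dynamics are steerable, this holds for almost all $(c_1,\dots,c_N)$.*

*Proof.* See Appendix F. ∎

**Theorem IV.2.** *Suppose Assumptions II.1 and III.1 hold and $\{c_j:j\in\mathcal N_i\}$ does not span $\mathbb R^n$. There is $c>0$ such that every linear filter satisfies*
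$$E|\hat x_{k,i}-x_k|^2\ge c\,E|x_k|^2,\qquad k\ge2n.$$

*Proof.* See Appendix G. ∎

Such a linear filter improves on the estimate zero by at most a constant factor. Together, the three theorems give an exact answer.

**Corollary IV.1.** *Suppose Assumption II.1 holds, $\mathcal G$ is $q$-connected, and $N\ge\min\{n,50q\lceil\log_2n\rceil\}$. For almost all steerable dynamics with $\lambda>0$, and almost all measurement vectors, bounded MSE at node $i$ is achievable*

1. *by some filter if and only if $|\mathcal N_i|\ge q+2$;*
2. *by a linear filter if and only if $|\mathcal N_i|\ge n$.*

*Proof.* Apply Lemma III.2 and the three theorems, noting that $E|x_k|^2\to\infty$ by Lemma III.3. If $|\mathcal N_i|\ge n$, node $i$ can invert $n$ current measurements. ∎

## V. Examples

### A. Example 1

Let $Z$ be the upper shift matrix, and consider a chain of integrators with a random feedback gain:
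$$A=I+Z,\qquad F_1=\iota_n\iota_1^T,\qquad F_2=\dots=F_q=0.\tag{9}$$
Its rescaled perturbations show that the hypotheses of Corollary IV.1 hold on a substantial set.

**Proposition V.1.** *There is an open neighborhood $\mathcal O$ of (9) such that, for all large $s$, all dynamics in $s\mathcal O$ are steerable and have $\lambda>0$.*

*Proof.* See Appendix H. ∎

### B. Example 2

Take $q=1$, $n\ge4$, and dynamics and sensors as in Corollary IV.1. On a bidirectional ring, every node can track the state, although no node can do so linearly. For $n=2^{20}$, a ring of 1000 sensors suffices. If one link is cut in both directions, the two end nodes lose bounded MSE and all other nodes keep it. On a directed ring, every filter diverges at every node, however many sensors there are.

## VI. Conclusion

For generic steerable systems with a positive Lyapunov exponent, on $q$-connected networks of the stated size, the critical neighborhood size is $q+2$ for general filters and $n$ for linear filters. Additive sub-Gaussian channel noise changes neither number. The constant 50 has not been optimized, and we do not know whether the logarithmic requirement on $N$ can be removed. Fading measurements and efficient implementations are not treated.

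## Appendix

### A. Proof of Lemma III.1

Let $l\ne i$ be on the list of $i$, and choose $j\in\mathcal N_i$ with $d(l,j)=d(l,i)-1$. Since $d(\cdot,i)\le d(\cdot,j)+1$, every sensor preceding $l$ in the order of $j$ also precedes it in the order of $i$. Hence $l$ is on the list of $j$. By induction on distance, node $i$ receives at time $k$ a copy of $y_{k-d(l,i)+1,l}$ that has crossed $d(l,i)<m$ channels.

If some node is at distance more than $h$ from $i$, the nodes at distance $h$ separate it from $i$, so there are at least $q$ of them. Thus at least $\min\{N,q+2+qh\}$ nodes lie within distance $h+1$. Taking $h=L-t$ gives (3). ∎

### B. Proof of Lemma III.2

We use projective elimination [19, Ch. 8]. Consider polynomials that are homogeneous in $x$ and depend polynomially on parameters. If they have no common complex zero $x\ne0$ for one parameter value, the same holds outside a proper algebraic set of parameters.

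*Assumption III.1.* For (9), the $j$th vector in (5) is $(\iota_1^TA^{j-1}x)A^{\ell-j}\iota_n$. For complex $x\neq0$, the scalar
$$\iota_1^TA^{j-1}x=\sum_{a=0}^{n-1}\binom{j-1}{a}\iota_{a+1}^Tx$$
is a nonzero polynomial in $j$ of degree less than $n$. It is therefore nonzero for at least $n$ of the $2n-1$ values of $j$. Any $n$ of the vectors $A^{\ell-j}\iota_n$ are independent, by the Vandermonde determinant. Elimination applied to the $n\times n$ minors shows that (5) is generic. The other conditions in the assumption are clearly generic.

Multiplying the dynamics by $s>0$ adds $\log s$ to $\lambda$. Hence $\{\lambda=0\}$ is a null set.

*Property 1.* For this example, index coordinates modulo $n$. Define
$$\iota_a^TA=\iota_{2a}^T,\qquad\iota_a^TF_1=\iota_{2a+1}^T\quad\text{for all }a,$$
and let $F_a=\iota_{a-1}\iota_1^T$ for $2\le a\le q$. Let $\Gamma$ have rows $\iota_0^T,\dots,\iota_{q-1}^T$. Then $\Gamma H(x)$ is triangular and $\Delta(x)=(\iota_1^Tx)^q$.

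The coefficients of $\iota_1^TX_{\ell_0}(x,\cdot)$ include $\iota_1^TWx$ for every word $W$ of length $\ell_0$ in $A,F_1$. These are the coordinates of $x$ with $2^{\ell_0}\ge n$ consecutive indices, so they vanish together only at $x=0$. Apply elimination to the coefficients of $\Delta(X_{\ell_0}(x,\cdot))$.

*Property 2.* Let $Y_0$ be the part of $Y$ produced by the first $q+1$ sensors. Take $A$ diagonal with distinct entries and $A\iota_1=\iota_1$. Take $F_a\iota_1=\iota_a$, and take the sensors $\iota_1,\dots,\iota_q$ and $\iota_{q+1}+\dots+\iota_n$. At $(x,e)=(\iota_1,0)$, the linearized dynamics are
$$\dot x_{t+1}=A\dot x_t+(\dot e_t,0).$$
If all linearized outputs vanish, the first $q$ coordinates of $\dot x_t$ vanish, and hence so does $\dot e$. The remaining coordinates vanish by the Vandermonde determinant. Thus the Jacobian of $Y_0$ has full column rank in this example, and consequently for almost all parameters.

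By the Jacobian criterion, the field $\mathbb R(x,e)$ is a finite extension of $\mathbb R(Y_0)$. By the primitive element theorem [20], $\mathbb R(Y_0,x)=\mathbb R(Y_0,g^Tx)$ for all $g\in\mathbb R^n$ outside finitely many proper subspaces. Take $g^T$ to be the last row of $C'$ and clear denominators to obtain $U,V$. Since $Y$ is linear in $x$, the identity holds separately in each degree in $x$. We may therefore take $U$ homogeneous. ∎

### C. Proof of Lemma III.3

Let $f\not\equiv0$ be a polynomial in a fixed number of independent standard Gaussians, of degree at most $d$ in each. Let $\|f\|$ be its largest absolute coefficient. Then
$$E|f|^{-\tau}\le K\|f\|^{-\tau},\qquad0<\tau<1/d.\tag{10}$$
For one variable, this follows from the inequality $P\{|f|\le\eta(Ef^2)^{1/2}\}\le K\eta^{1/d}$ of [18]. In general, integrate out one variable, retain the coefficient polynomial of largest norm, and use induction. Applying (10) to $\det M(\epsilon_0)$ shows that
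$$E\|M(\epsilon_0)\|^a+E\|M(\epsilon_0)^{-1}\|^a<\infty\quad\text{for small }a>0.\tag{11}$$

*Part 1.* Given $x_k=x$, put $u=x_{k+h}/(1+|x|)$. This vector is affine in each scalar Gaussian variable, and each of its moments is bounded uniformly in $x$. Its coefficients depend continuously on $(x,1)/(1+|x|)$, which lies in the compact set $\{(z,s):s\ge0,\ |z|+s=1\}$.

At every point of that set, the polynomial $p(u,\epsilon_{k+h},\dots)$ is nonzero. If $z\ne0$, set the additive noises to zero and use the hypothesis. If $z=0$, the last additive noise makes $u$ arbitrary. So (10) applies uniformly. Homogeneity and Hölder's inequality allow us to replace $u$ by $[u]$.

By (5), $X_\ell(x,\cdot)$ is a submersion at zero. Its image has interior, which gives the last assertion of part 1.

*Part 2.* The map $e\mapsto[X_\ell(\theta,e)]$ is a submersion at zero for every $\theta$. By the submersion theorem and compactness of $\mathbb S$, small inputs cover a cap of fixed radius and induce there a density bounded below. These inputs can be chosen so that all factors are nonsingular and the map remains a submersion.

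Write $\mathsf P^\ell=\alpha\mathsf U+(1-\alpha)\mathsf R$ with a Markov kernel $\mathsf R$. Decomposing by the last use of $\mathsf U$ gives
$$\mathsf P^{\ell J}=(1-\alpha)^J\mathsf R^J+\sum_{j<J}\alpha(1-\alpha)^j\,\mathsf P^{\ell(J-1-j)}\mathsf U\mathsf R^j.$$
Let $\omega$ be the uniform law on $\mathbb S$. Since $\mathsf U(\theta,\cdot)\le K\omega$, (6) holds with $\bar\nu=K\sum_{j\ge0}\alpha(1-\alpha)^j\omega\mathsf R^j$.

*Part 3.* Let $\lambda>0$. By (5), (10), and compactness, $E\log|v^T\Phi_\ell\theta|\ge-K$ for all unit $v,\theta$. Take $v$ to be a leading right singular vector of the product of the next $k$ factors. Independence gives
$$E\log|\Phi_{k+\ell}\theta|\ge k\lambda-K.$$
Choose $h$ with $E\log|\Phi_h\theta|\ge1$ for all $\theta$. By (11) and a second-order expansion in $a$, we have $E|\Phi_h\theta|^{-a}\le1-a/2$ for small $a\in(0,1)$, uniformly in $\theta$. Iteration yields $E\|\Phi_k\|^{-a}\le Ke^{-ck}$.

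Given the multiplicative noises, $x_k$ is Gaussian with covariance at least $\Phi_kP_0\Phi_k^T$. Therefore
$$P\{|x_k|\le u\}\le E\min\{1,Ku/\|\Phi_k\|\}\le Ku^ae^{-ck},$$
which gives the claim after decreasing $c$.

If $\lambda<0$, choose $h$ with $E\log\|\Phi_h\|<0$. Then $E\|\Phi_h\|^a<1$ for small $a$, so $E\|\Phi_k\|^a\le Ke^{-ck}$. Extend the noises to negative times. The series
$$\bar x_k=\sum_{j<k}M(\epsilon_{k-1})\cdots M(\epsilon_{j+1})w_j$$
converges and has a finite moment of order $a$. Apply Markov's inequality to $x_k-\bar x_k=\Phi_k(x_0-\bar x_0)$. ∎

### D. Proof of Lemma III.4

Draw $C$ from $\gamma$. Constants in this proof do not depend on $x$, $\epsilon$, or $C$. If $G$ consists of $j$ rows of $C$, then for fixed $z$ and $b\ge1$,
$$P\{|Gz|\le b\}\le Kb^j(1+|z|)^{-j}.\tag{12}$$

**Step 1: Windows of length $D$.** Let $\sqrt T\le S\le T$. Consider the event that $\|C\|\le\varrho$ and some $e$ satisfies
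$$|\epsilon_t|,|e_t|\le2\varrho,\qquad|\delta_t|\le T^K,\qquad|C_t\delta_t|\lesssim1,\qquad|\delta_D|\ge S.\tag{13}$$
We show that its probability is $\lesssim S^{-9/4}$. Since $\delta_0=0$, we may assume $D\ge1$.

The differences obey
$$\delta_{t+1}=M(\epsilon_t)\delta_t+H\big(X_t(x,\epsilon)+\delta_t\big)(e_t-\epsilon_t).$$
Round $\delta_t$ to a nearest $\zeta_t\in\mathbb Z^n$. Then $\zeta_0=0$. For a deterministic $b$ with $1\le b\lesssim1$, we have $|C_t\zeta_t|\le b$, and $\zeta_{t+1}$ lies within $b$ of the affine space
$$\Lambda_t(\zeta_t)=M(\epsilon_t)\zeta_t+\operatorname{range}H\big(X_t(x,\epsilon)+\zeta_t\big).$$
Call a lattice sequence a *path* if it starts at zero, has this last property, and stays in the ball of radius $2T^K$. The set of paths does not depend on $C$. Since $\dim\Lambda_t\le q$, a volume comparison shows that each point has $\lesssim u^q$ successors of norm at most $u$, for $u\ge1$.

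For $1\le t<D$, let $G_t$ consist of the $q$ rows of $C_t$ that are absent from $C_{t+1}$. The matrices $G_1,\dots,G_{D-1},C_D$ are independent. A path *survives to time $s$* if $|G_t\zeta_t|\le b$ for $1\le t\le s$.

By (12), each dyadic shell contributes $\lesssim1$ surviving successors in expectation. There are $O(\log T)$ shells. Hence, by induction,
$$E\,\#\{\text{paths }(\zeta_0,\dots,\zeta_s)\text{ surviving to time }s\}\lesssim1,\qquad s<D.\tag{14}$$
Put $h=S^{3/4}$ and distinguish two cases.

*Case $|\zeta_{D-1}|\ge h$.* Here $D\ge2$. The matrix $C_{D-1}$ has $2q+2$ rows and is independent of $G_1,\dots,G_{D-2}$. Use (14) at time $D-2$ and sum (12) over the shells beyond $h$. The probability of this case is
$$\lesssim h^{q-(2q+2)}\le h^{-3}=S^{-9/4}.$$

*Case $|\zeta_{D-1}|<h$.* Condition on $G_1,\dots,G_{D-1}$ and fix a path surviving to time $D-1$. Write $\Lambda_{D-1}(\zeta_{D-1})=p+W$, where $W$ is a subspace and $p\perp W$. Then $|p|\lesssim h$. Completing the path requires $u\in W$ with $|u|\ge S/2$ and $|C_D(p+u)|\lesssim1$. Consequently,
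$$\sigma_{\min}(C_D|_W)\lesssim\frac{1+|p|}{S},\qquad\operatorname{dist}(C_Dp,C_DW)\lesssim1.\tag{15}$$

In an orthonormal basis, $C_D|_W$ is a Gaussian matrix with $q+2$ rows and at most $q$ columns. Its least singular value is at least $q^{-1/2}$ times the least distance from a column to the span of the others. Each such distance is the norm of a standard Gaussian vector of dimension at least three. So the first event in (15) has probability $\lesssim(1+|p|)^3S^{-3}$.

The vector $C_Dp$ is independent of $C_D|_W$, and $C_DW$ has codimension at least two. So the second event has conditional probability $\lesssim(1+|p|)^{-2}$. By (14), this case has probability $\lesssim hS^{-3}=S^{-9/4}$.

Taking $S=T$ proves the lemma for $L=D$.

**Step 2: Longer windows.** Let $m=50q\ell_0$ and $L'=L-D>0$. Condition on $\Gamma$, with $\|\Gamma\|\le\varrho$. For $e$ satisfying (7) and (8), now round $X_t(x,e)$ to $\zeta_t\in\mathbb Z^n$, for $t\le L'$. Then $\zeta_0$ is fixed, and
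$$|\zeta_{t+1}-M(e_t)\zeta_t|\lesssim1,\qquad\big|\Gamma\big(M(e_t)\zeta_t-X_{t+1}(x,\epsilon)\big)\big|\lesssim1,\qquad|e_t|\le2\varrho.$$
These conditions define a tree of lattice sequences that depends on $C$ only through $\Gamma$.

Given $\zeta_t$, the last two conditions confine $e_t$ to a box with sides $\lesssim(1+\sigma_a(\Gamma H(\zeta_t)))^{-1}$. A grid of mesh $(1+|\zeta_t|)^{-1}$ in this box shows that $\zeta_t$ has $\lesssim\kappa(\zeta_t)$ successors. Summing from the leaves gives
$$\sum_{\text{branches}}\ \prod_{t<L'}\kappa(\zeta_t)^{-1}\lesssim1.$$
Singular values are Lipschitz, so rounding changes $\kappa$ by a factor $\lesssim1$. By (8), only branches with $\prod_t\kappa(\zeta_t)\lesssim T^{3q\ell_0+1}$ can occur. There are $\lesssim T^{3q\ell_0+1}$ of them.

At time $L'$ all rows of $C$ are available. Apply (12) to the $m-q$ rows outside $\Gamma$ and to the vectors $\zeta_{L'}-X_{L'}(x,\epsilon)$. The probability that some admissible $e$ has $|\delta_{L'}|>T^{1/10}$ is
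$$\lesssim T^{3q\ell_0+1-(m-q)/10}\le T^{-2.9},$$
where we used $\ell_0\ge2$.

Otherwise, restart both input sequences at time $L'$ from the deterministic point $T^{-1/10}X_{L'}(x,\epsilon)$. The resulting differences are within $\lesssim1$ of $T^{-1/10}\delta_{L'+t}$. They therefore satisfy (13) with $S=T^{9/10}/2$. By Step 1, this has probability $\lesssim T^{-81/40}$. Adding the two bounds proves the lemma, since $81/40>2.02$. ∎

### E. Proof of Theorem III.1

Fix dynamics that satisfy Assumption III.1 and $\lambda\ne0$, and fix a node and its matrix $C$. In Variant A, assume that $C$ is nonsingular and $\Delta\not\equiv0$, as holds for almost all $C$. In Variant B, assume properties 1 and 2 of Lemma III.2.

Constants may now depend on $C$, except for $K_1,K_2,K_3$. An event is *negligible* if its probability is at most $KT^{-2.7}$, uniformly in $k$.

**Step 1: A second trajectory.** We construct a trajectory $\xi_t$ with inputs $e_t$, indexed by absolute time, such that $E|\hat x_{k,i}-x_k|^2\le E|\xi_k-x_k|^2$. We also find a finite set $\mathcal L$ of window lengths, independent of $k$ and $T$. Outside a negligible event, some $L\in\mathcal L$ will have the following properties, where $s=k-L$.

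- **(a)** On $[s,k]$, the inputs, process residuals, and measurement residuals of both trajectories have norm at most $\varrho$.
- **(b)** $|\xi_s-x_s|\lesssim T^{1/400}$.
- **(c)** $|\Delta([x_t])|\ge T^{-4q}$ for $s\le t\le k$.
- **(d)** The products of $|\Delta([x_t])|^{-1}$ and of $|\Delta([\xi_t])|^{-1}$ over $s\le t<k-D$ are each at most $T^{3q\ell_0}$.

Property (c) follows from part 1 of Lemma III.3, with $h=\ell$ and $\tau=0.9/q$.

*Variant A.* Let $k\ge3n$ and $\mathcal L=\{D\}$, and use the trajectory chosen in (4). Outside a negligible event, the true trajectory has cost at most $\varrho^2-1$, which gives (a). Then $|\xi_s-x_s|\le2\varrho\|C^{-1}\|$, which gives (b). The products in (d) are empty.

*Variant B.* Given the data of node $i$, draw a conditionally independent copy of the initial state and all noises. Let $\xi_t$ and $e_t$ be its states and multiplicative noises. The copy has the same law as the original, produces the same data, and satisfies $E|\xi_k-x_k|^2=2E|\hat x_{k,i}-x_k|^2$. Property (a) follows on any fixed window. The MSE is finite at each time, so we may assume $k\ge\max\mathcal L+\ell$.

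For (d), split the times into residue classes modulo $\ell_0$. Apply part 1 of Lemma III.3 successively within each class, with $h=\ell_0$ and $\tau=0.9/q$. Hölder's inequality across the classes gives
$$E\prod_t|\Delta([x_t])|^{-0.9/(q\ell_0)}\le K.$$
Markov's inequality proves (d) for the original and for the copy.

For (b), let $p=U\circ Y$ and $\mathcal L=\{D+j(n+\ell):1\le j\le2J_0+1\}$. Call $s=k-L$ *good* for the original if
$$|p([x_s],\epsilon_s,\dots,\epsilon_{s+n-1})|\ge T^{-1/400},$$
and similarly for the copy. Given the past at time $s-\ell$, this fails with probability at most $KT^{-c}$, by Lemma III.3. The candidate times are $n+\ell$ apart, so these conditional bounds multiply. For large $J_0$, each trajectory thus has at most $J_0$ bad times, outside a negligible event. Some $s$ is then good for both.

At this time, (a) gives $|Y(x_s,\epsilon)-Y(\xi_s,e)|\lesssim1$, with inputs read from time $s$ on. By symmetry, suppose $|x_s|\ge|\xi_s|$. Put $y=Y(x_s,\epsilon)/|x_s|$ and $y'=Y(\xi_s,e)/|x_s|$. Both have norm $\lesssim1$, and Lemma III.2 gives
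$$U(y)\frac{x_s-\xi_s}{|x_s|}=V(y)-V(y')-\big(U(y)-U(y')\big)\frac{\xi_s}{|x_s|}.$$
The right side has norm $\lesssim1/|x_s|$. This proves (b).

**Step 2: A large error places $C$ in $\mathcal B_T^L$.** Fix $L$, and suppose that (a)–(d) hold and
$$|\xi_k-x_k|\ge2T^{1.005}.\tag{16}$$
Divide both trajectories by $T^{1/200}$ and shift time so that the window is $[0,L]$. Denote the results by $\tilde x_t$ and $\tilde\xi_t$. For any $x$ with $|x-\tilde x_0|\le T^{-1/200}$, properties (a) and (b) give
$$|X_t(x,\epsilon)-\tilde x_t|+|X_t(x,e)-\tilde\xi_t|\lesssim T^{-1/400}.\tag{17}$$

Let $u_t=\tilde\xi_t-\tilde x_t$ and $d_t=e_t-\epsilon_t$. Then
$$|u_{t+1}-M(e_t)u_t-H(\tilde x_t)d_t|\le1,\qquad|\Gamma u_{t+1}|\le1.$$
By (c), $\sigma_{\min}(\Gamma H(\tilde x_t))\ge cT^{-4q}|\tilde x_t|$. Hence both $|\tilde x_t||d_t|$ and $|u_{t+1}|$ are $\lesssim T^{4q}(1+|u_t|)$. For large $T$, induction gives
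$$|u_t|\le R,\qquad|\tilde x_t||d_t|\le R.\tag{18}$$

Together with (a), (16), and (17), this yields
$$|C_t\delta_t|\le1,\qquad|\delta_t|\le R+1,\qquad|\delta_L|\ge2T-1,\tag{19}$$
so (7) holds. The definition of $\kappa$ implies
$$\kappa(z)\le K/|\Delta([z])|.\tag{20}$$
By (17), $\kappa(X_t(x,e))\le K\kappa(\tilde\xi_t)$. So (d) and (20) give (8). We conclude that
$$C\in\mathcal B_T^L(x,\epsilon)\quad\text{whenever }|x-\tilde x_0|\le T^{-1/200}.\tag{21}$$

**Step 3: Very large states.** By (11), there is $K_1$ such that, outside a negligible event, $|X_t(z,\epsilon)|\ge2T^{-K_1}|z|$ for all $z$ and $t\le L$. Put
$$R_1=RT^{K_1},\qquad r=R_1^2T^{4q+1}.$$
Take $x=\tilde x_0$ in Step 2, and suppose that some $\theta\in\mathbb S$ satisfies
$$|x|\ge r,\qquad|[x]-\theta|\le1/r.\tag{22}$$
We claim that $C\in\mathcal B_T^L(r\theta,\epsilon)$.

By (17), $|\tilde x_t|\ge T^{-K_1}|x|$. So (18) gives $|d_t|\le R_1/|x|$. Define $e'=\epsilon+|x|d/r$, for which $|e_t'-\epsilon_t|\le R_1/r$. The part of $X_t(x,\epsilon+d)-X_t(x,\epsilon)$ of first order in $d$ is bilinear in $(x,d)$, and the remainder is $\lesssim|x||d|^2$. Comparing this with the same expansion for $(r\theta,e')$ gives
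$$\big|X_t(r\theta,e')-X_t(r\theta,\epsilon)-\delta_t\big|\lesssim R_1^2/r=T^{-4q-1}.$$
By (19), the triple $(r\theta,\epsilon,e')$ satisfies (7).

Moreover, $X_t(\theta,e')$ is within $\lesssim R_1/r$ of $\tilde x_t/|x|$. Their directions therefore differ by $\lesssim T^{-4q-1}$. By (c), the values of $|\Delta|$ at these directions agree within a factor of two. Now (d) and (20) give (8), which proves the claim.

**Step 4: Uniformity in time.** Suppose first that $\lambda>0$. Let $J$ be the least integer with $(1-\alpha)^J\le T^{-3}$, so that $J=O(\log T)$. For $s=k-L\ge\ell J$, write
$$x_s=\Psi x_{s-\ell J}+\eta,$$
where $\Psi$ is the product of the intervening matrices and $\eta$ collects the additive noises. By (11) and Markov's inequality, there is $K_2$ such that $\|\Psi^{-1}\|,|\eta|\le T^{K_2}$ outside a negligible event.

By part 3 of Lemma III.3, there is $K_3$ such that, for $s\ge K_3\log T$, we also have $|x_{s-\ell J}|\ge rT^{2K_2+1}$ outside a negligible event. Then (22) holds with $\theta=[\Psi x_{s-\ell J}]$. This direction is independent of the multiplicative noises in the window, and its law obeys the bound (6). Let $\nu_T^\infty$ be the image of $\bar\nu$ under $\theta\mapsto r\theta$.

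If $\lambda<0$, choose $K_3$ so that $|x_s-\bar x_s|\le1$ for $s\ge K_3\log T$, outside a negligible event. Then (21) applies with $x=T^{-1/200}\bar x_s$. Let $\nu_T^\infty$ be the law of this vector, which does not depend on $s$.

For earlier times, use (21) with $x=\tilde x_0$. In both cases, put
$$\nu_T=\nu_T^\infty+\sum_{s<K_3\log T}\operatorname{Law}(T^{-1/200}x_s),\qquad g_T^L(C)=\int P\{C\in\mathcal B_T^L(x,\epsilon)\}\,\nu_T(dx),$$
where the probability is over $\epsilon$. We have shown that, for large $T$ and uniformly in $k$,
$$P\{|\xi_k-x_k|\ge2T^{1.005}\}\le KT^{-2.7}+\sum_{L\in\mathcal L}g_T^L(C).\tag{23}$$

For each $L$, the measure $\nu_T$ does not depend on $C$ and has mass $O(\log T)$. Lemma III.4 and Fubini's theorem give $\int g_T^L\,d\gamma=O(T^{-2.02}\log T)$. Therefore, for almost all $C$ and simultaneously for all admissible $L$,
$$\sum_{T\text{ large and dyadic}}T^{2.01}g_T^L(C)<\infty.$$
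Multiplying (23) by $T^{2.01}$ and summing over dyadic $T$ bounds $E|\xi_k-x_k|^2$ uniformly in $k$. There are finitely many nodes, so the union of their exceptional sets is null. ∎

### F. Proof of Theorem IV.1

Let $\bar C$ have rows $c_j^T$ for $j\in\mathcal N_i$, and let $\bar R=\operatorname{diag}\{R_j\}$. Reveal to node $i$ the data (2), the initial state, and all noises up to time $k$ except $\epsilon_{k-1}$ and the $v_{k,j}$. With $H=H(x_{k-1})$, the conditional covariance of $\epsilon_{k-1}$ is
$$\Sigma=(I+H^T\bar C^T\bar R^{-1}\bar CH)^{-1}.$$
The MSE is at least $E\operatorname{Tr}(H\Sigma H^T)$. Since $\Sigma\ge dd^T/(d^T\Sigma^{-1}d)$ for every $d\neq0$,
$$E|\hat x_{k,i}-x_k|^2\ge c\,E\,\psi_{|x_{k-1}|^{-2}}([x_{k-1}]),\qquad\psi_\eta(\theta)=\max_{|d|=1}\frac{|H(\theta)d|^2}{\eta+|\bar CH(\theta)d|^2}.$$

Let $\nu$ be a weak limit point of the time averages of the laws of $[x_k]$. It does not depend on the sensors. By Lemma III.3, $|x_k|\to\infty$ in probability, so $[x_{k+1}]-[M(\epsilon_k)x_k]\to0$ in probability. Since $\mathsf P$ preserves continuous functions, $\nu\mathsf P=\nu$.

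Each $\psi_\eta$ with $\eta>0$ is continuous, and $\psi_\eta$ increases to a limit $\psi_0$ as $\eta\downarrow0$. By monotone convergence, bounded MSE would imply
$$\int\psi_0\,d\nu<\infty.\tag{24}$$

*Lower bounds on $\nu$.* Choose an open cap $\mathcal U$ of radius $r_0/2$ with $\nu\{\theta:[A^\ell\theta]\in\mathcal U\}>0$. Part 2 of Lemma III.3 gives $\nu\ge c\omega$ on $\mathcal U$.

If the dynamics are steerable, then for any $\theta_0$ some product maps the center of $\mathcal U$ to $\theta_0$ or $-\theta_0$. Products with nearby inputs have positive probability and bounded Jacobians, and their images of $\mathcal U$ contain a common neighborhood of that point. By stationarity, $\nu\ge c\omega$ on this neighborhood.

*Singularities of $\psi_0$.* Let $\bar C$ have full row rank. Call $\theta_0$ *blind* if $\bar CF_1\theta_0=0$ and $\bar CF_2\theta_0,\dots,\bar CF_q\theta_0$ are independent. This property is invariant under a change of sign.

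Near a blind direction, choose a smooth $2\times(q+1)$ matrix $O(\theta)$ with orthonormal rows that annihilates $\bar CF_a\theta$ for $a\ge2$. Put $g(\theta)=O(\theta)\bar CF_1\theta$. Least squares gives a smooth $d(\theta)$ with $d(\theta_0)=(1,0,\dots,0)$ and $|\bar CH(\theta)d(\theta)|=|g(\theta)|$. Since $F_1\theta_0\ne0$, we have $\psi_0\ge c|g|^{-2}$ near $\theta_0$.

The map $g$ vanishes at $\theta_0$, and its derivative $O(\theta_0)\bar CF_1$ maps $\theta_0^\perp$ onto $\mathbb R^2$. So the components of $g$ are two local coordinates on $\mathbb S$. Hence $\psi_0$ is not $\omega$-integrable on any neighborhood of $\theta_0$.

*Existence of blind directions.* Draw $\bar C$ with standard Gaussian entries, and then a uniform unit vector $u\in\ker\bar C$. By rotation invariance, $u$ is uniform on $\mathbb S$. Given $u$, the kernel is uniform among the $(n-q-1)$-dimensional subspaces containing $u$.

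Put $\theta_0=[F_1^{-1}u]$. Almost surely, $H(\theta_0)$ has rank $q$ and its range meets the kernel only in $\mathbb Ru$. Then $\theta_0$ is blind. Thus almost every $\bar C$ has a blind direction, and a set of $\bar C$ of positive measure has one in $\mathcal U$. In view of the lower bounds on $\nu$, (24) fails in both cases of the theorem. ∎

### G. Proof of Theorem IV.2

The second moment $\Pi_k=Ex_kx_k^T$ satisfies
$$\Pi_{k+1}=A\Pi_kA^T+\sum_aF_a\Pi_kF_a^T+Q.$$
With $B_j=A^{\ell-j}F_1A^{j-1}$, iteration gives $\Pi_{s+\ell}\ge\sum_jB_j\Pi_sB_j^T$. By (5) and compactness, $\sum_j(v^TB_jx)^2\ge c|v|^2|x|^2$. Hence $\Pi_{s+\ell}\ge c\operatorname{Tr}(\Pi_s)I$.

Since $\inf_s\operatorname{Tr}\Pi_s>0$, the recursion also gives $\operatorname{Tr}\Pi_{s+\ell+1}\le K\operatorname{Tr}\Pi_s$. Thus $\Pi_{k-1}\ge c\,E|x_k|^2I$ for $k\ge2n$.

Condition on the channel noise, and let $G$ be the gain applied to the current measurements in (2). With $\bar C$ as above,
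$$x_k-\hat x_{k,i}=(I-G\bar C)H(x_{k-1})\epsilon_{k-1}+\eta,$$
where $(\eta,x_{k-1})$ is independent of $\epsilon_{k-1}$. The conditional MSE is therefore at least
$$\operatorname{Tr}\big((I-G\bar C)F_1\Pi_{k-1}F_1^T(I-G\bar C)^T\big).$$
The matrix $I-G\bar C$ fixes the nonzero space $\ker\bar C$, so its norm is at least one. Since $F_1$ is nonsingular, the bound follows. ∎

### H. Proof of Proposition V.1

For (9), $A^jx=\sum_{a<n}\binom jaZ^ax$ for every integer $j$. For $x\neq0$, the last nonzero $Z^ax$ is parallel to $\iota_1$. So the line through $A^jx$ tends to $\mathbb R\iota_1$ as $j\to\pm\infty$.

Given unit vectors $x,z$, choose $j$ so large that one of $\pm[A^{-j}z]$ is within $r_0$ of $[A^{j+\ell}x]$. The cap construction in Appendix C uses only (5) and the invertibility of $A$, so it applies here. Use zero input for $j$ steps, reach $\pm[A^{-j}z]$ in $\ell$ steps, and use zero input for $j$ more steps.

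This steers $x$ to a multiple of $z$ with nonsingular factors, and the map from inputs to the final direction is a submersion there. The implicit function theorem and compactness of $\mathbb S\times\mathbb S$ give a neighborhood $\mathcal O$ of steerable dynamics.

Finally, $\lambda\ge n^{-1}E\log|\det M(\epsilon_0)|$. After shrinking $\mathcal O$, the right side is bounded below on $\mathcal O$, by (10). Multiplication by $s$ preserves steerability and adds $\log s$ to $\lambda$. ∎
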